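# Subjective Equilibria of Higher Order: Sharp Bounds on the Time Spent Learning Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer showed that subjective optimizers, whose beliefs are compatible with the truth, eventually play a subjective correlated ε-equilibrium. A player in such an equilibrium may still expect his opponents to be surprised forever. We study equilibria of order $k$, in which optimality and confirmation of beliefs are also mutually believed to depth $k-1$.

Suppose that each of $n$ players optimizes and underestimates the probability of each of his $T$-period histories by a factor of at most $e^{r(T)}$, with $r$ nondecreasing. Suppose that these facts are mutually certain to depth $k-1$. Then, for forecasts over $\ell$ periods, the expected number of the first $T$ dates at which ε-equilibrium of order $k$ fails is at most $(2\ell/\varepsilon)(enp/\varepsilon)^k$, where $p=\max\{1,r(T+\ell)\}$. For constant $r\ge4$, $n\ge2$ and $\varepsilon\le1/8$, the bound is attained up to a factor depending only on $k$. The exceptional dates are guaranteed to have density zero if and only if $r(T)=o(T^{1/k})$.

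## 1. Introduction

In a subjective equilibrium each player optimizes against his own assessment of his environment, and the assessment is right about everything he will observe. Kalai and Lehrer (1993, Theorem 4.4.1) justified this notion by learning. Suppose that the players of a repeated game optimize, and that the true distribution of each player's observations is absolutely continuous with respect to his subjective one. Then from some time on they play a subjective correlated ε-equilibrium.

That theorem gives no rate, and absolute continuity typically fails for priors on a continuous parameter. Its conclusion is also of first order only. A player may support his behavior by the conjecture that an opponent makes the same mistake forever, although the opponent would see the mistake each time. Rubinstein and Wolinsky (1994) rule out such conjectures in a static model, and Kalai and Lehrer name hierarchies of beliefs as a direction to explore.

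We treat these issues together, because they interact. Call the equilibrium of Kalai and Lehrer an equilibrium of order one. In an equilibrium of order $k$, each player is in addition almost sure that an equilibrium of order $k-1$ is being played. Call a player *$r$-compatible* if the true probability of each of his $T$-period histories is at most $e^{r(T)}$ times its subjective probability. A grain of truth of weight $\alpha$ gives $r=\ln(1/\alpha)$. Priors with a density bounded below on a finite-dimensional set of games give $r(T)=O(\ln T)$.

Assume that optimization and $r$-compatibility hold and are mutually certain to depth $k-1$, and consider forecasts over any finite horizon. We obtain four results.

1. The expected number of exceptional dates is at most of order $r^k$, with explicit constants and a tail bound (Theorem 4.3.1). The game may be unknown, monitoring may be private, strategies may be mixed, and discount factors are arbitrary.
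2. For constant $r\ge4$, $n\ge2$ and $\varepsilon\le1/8$, the bound has the correct order simultaneously in $r$, the number of players, the accuracy and the horizon (Theorem 6.1).
3. The exceptional dates are guaranteed to have density zero exactly when $r(T)=o(T^{1/k})$. This is guaranteed for all orders exactly when $r$ grows more slowly than every positive power of $T$ (Corollary 6.1).
4. In a commonly known finite game with deterministic feedback, pure strategies and sufficiently impatient players, order $r^k$ also bounds the number of periods whose actions do not survive $k$ rounds of Rubinstein–Wolinsky elimination. For each $k$ there is a game in which this order is attained (Theorems 5.1 and 6.2).

For $k\ge2$ we assume something about the players' views of one another, which Kalai and Lehrer do not. Example 2.1 shows that some such assumption is needed. Under absolute continuity we also retain their infinite forecast horizon at every finite order, so their theorem is the case $k=1$ of Theorem 4.3.1(c). We claim nothing about common belief at a single date.

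Order one is well understood. Lehrer and Smorodinsky (1996) showed that a subexponential likelihood ratio gives accurate short-run forecasts along dates of density one, and Sandroni (1998) studied a weakening of absolute continuity for convergence to Nash equilibrium. Bounds on the number of bad forecasts are due to Fudenberg and Levine (1992), Sorin (1999) and Gossner (2011). Noguchi (2015) and Wyeth, Hutter, Leike and Taylor (2025) construct beliefs under which learning succeeds. Our new results concern $k\ge2$. In particular, the subexponential condition, which suffices at order one, is already insufficient at order two.

Rationalizable conjectural equilibrium and its relatives were developed as steady-state notions by Gilli (1999), Esponda (2013) and Fudenberg and Kamada (2015). Nyarko (1997) studies learning with hierarchies of beliefs. The closest dynamic result is that of Battigalli and Bordoli (2024). Their impatient players end up playing self-confirming equilibria in strongly rationalizable conjectures. Those conjectures respect the opponents' rationality, but need not respect the confirmation of the opponents' beliefs.

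We use the approximate beliefs of Monderer and Samet (1989). The passage from individual learning to finite orders of mutual belief is familiar from the study of common learning (Cripps, Ely, Mailath and Samuelson, 2008), and we regard Theorem 4.3.1(c) as a routine instance of it. With a common prior and finite signals drawn independently over time, Frick, Iijima and Ishii (2023) show that higher-order uncertainty does not slow the exponential rate of learning. In our setting each order can multiply the time lost by another factor of $r$. We know of no earlier sharp count or threshold of this kind.

## 2. Examples and Intuition

**Example 2.1 (Relying on a Guess).** In every period an indifferent sender chooses two bits. Player 1 is paid for guessing the first bit, which he then sees. Player 2 sees the second bit, and chooses to act or to rest. Acting pays $1$ if player 1 guessed correctly and $-1$ otherwise. Resting pays $0$ and does not reveal the guess. In every pure Nash equilibrium of the stage game, player 1 is right and player 2 acts.

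*Scenario 1.* Player 1 is always right, but player 2 is certain that he is always wrong. Player 2 rests forever and predicts his own observations perfectly. This is a subjective equilibrium. Since every action in the game is rationalizable, rationalizability of conjectures does not exclude it.

*Scenario 2.* Player 2 is certain that player 1 optimizes and gives probability at least $4^{-b}$ to his own actual observations. A wrong best guess at least halves this probability, so player 2 knows that there will be at most $2b$ wrong guesses. One might expect him to rest for only about $b$ periods.

In fact he can rest for $b^2$ periods. Divide these into $b$ blocks of length $b$. During each block he gives probability $3/4$ to the hypothesis that player 1 is making $b$ mistakes in this very block, and that the second bit will announce it when the block ends. No announcement comes, and his suspicion moves to the next block. Each disappointment costs only a factor of $4$ in likelihood, but supports $b$ periods of rest. His own observations thus also have subjective probability $4^{-b}$.

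A third player who relies on player 2 can repeat the argument with blocks of length $b^2$. Section 6 makes this construction precise. The next two sections show that nothing worse can happen.

## 3. Errors and Doubts of a Single Decision Maker

A decision maker receives a sequence of observations from a countable set. At date $t=0,1,\dots$ he knows the first $t$ of them, $h^t$. Their true distribution is $P$. His belief $Q$ may be defined on a larger space, which includes events that he never observes.

Fix integers $T,\ell\ge1$ and numbers $\varepsilon\in(0,1)$ and $p\ge1$. Write $\|\cdot\|_{p,P}$ for the norm of $L^p(P)$. Let $H$ be the event that
$$0<P(h^t)\le e^pQ(h^t)\quad\text{for all }t\le T+\ell .$$

A date $t$ is an *error* if $P(h^t),Q(h^t)>0$ and the two conditional distributions of the next $\ell$ observations are more than $\varepsilon$ apart in total variation. The first lemma is a moment version of the known bounds on bad forecasts.

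**Lemma 3.1.** *The number $D$ of errors among the dates $t<T$ satisfies $\|D1_H\|_{p,P}\le2\ell p/\varepsilon^2$.*

**Proof.** Fix $s\in\{0,\dots,\ell-1\}$ and let $t_j=s+j\ell$. Let $J$ be the first index with $t_J\ge T$, so that $t_J\le T+\ell$. Let $D_j$ count the errors among $t_0,\dots,t_{j-1}$, and put
$$W_j=\sqrt{Q(h^{t_j})/P(h^{t_j})}\;\exp(\varepsilon^2D_j/2).$$

At a history $h^{t_j}$ that is positive under both measures, let
$$\rho=\sum_y\sqrt{P(y\mid h^{t_j})\,Q(y\mid h^{t_j})},$$
where $y$ ranges over blocks of $\ell$ observations. By the Cauchy–Schwarz inequality, $\rho\le1$ and the total variation distance is at most $\sqrt{1-\rho^2}$. At an error, therefore, $\rho\le e^{-\varepsilon^2/2}$.

It follows that $\mathbb E_P[W_{j+1}\mid h^{t_j}]\le W_j$. This also holds when $Q(h^{t_j})=0$, since both sides vanish. As $\mathbb E_PW_0\le1$, we get
$$\mathbb E_P\big[1_H\exp(\varepsilon^2D_J/2)\big]\le e^{p/2}.$$
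The inequality $x^p\le(p/e)^pe^x$, valid for $x\ge0$, gives $\|D_J1_H\|_{p,P}\le2p/\varepsilon^2$. Sum over the $\ell$ values of $s$. //

Now let $F_0,\dots,F_{T-1}$ be arbitrary events in the larger space. A date $t$ is a *doubt* if $Q(h^t)>0$ and $Q(F_t\mid h^t)>\varepsilon$. The next lemma bounds the true number of doubts by the subjective number of events that occur.

**Lemma 3.2.** *The number $V$ of doubts among the dates $t<T$ satisfies*
$$\|V1_H\|_{p,P}\le\frac{ep}{\varepsilon}\,\Big\|\sum_{t<T}1_{F_t}\Big\|_{p,Q}.$$

**Proof.** Let $X=\sum_{t<T}1_{F_t}$ and $Y=\sum_{t<T}Q(F_t\mid h^t)$, with undefined terms set to zero. Then $V\le Y/\varepsilon$. Since $Y$ is a function of $h^T$, the definition of $H$ gives $\|Y1_H\|_{p,P}\le e\|Y\|_{p,Q}$.

It remains to show that $\|Y\|_{p,Q}\le p\|X\|_{p,Q}$. This is the classical dual form of Doob's inequality (see Burkholder, Davis and Gundy, 1972). For $p=1$ it is an equality. For $p>1$ let $p'=p/(p-1)$, and recall that Doob's maximal inequality holds in $L^{p'}$ with constant $p$. Taking all expectations under $Q$,
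$$\mathbb EY^p=\mathbb E\sum_{t<T}1_{F_t}\,\mathbb E[Y^{p-1}\mid h^t]\le\|X\|_p\,\Big\|\max_{t<T}\mathbb E[Y^{p-1}\mid h^t]\Big\|_{p'}\le p\,\|X\|_p\|Y\|_p^{p-1}.$$
Since $Y$ is bounded, the claim follows. //

**Remark 3.1 (The Choice of the Moment).** When $P$ is at most $e^r$ times $Q$, changing the measure costs a factor $e^r$ in an expectation, but only $e^{r/p}$ in an $L^p$ norm. Passing from events to their conditional probabilities costs a factor $p$. Taking $p=r$ makes the total cost of each order linear in $r$.

## 4. Multi-Person Subjective Equilibria of Higher Order

### 4.1 The Repeated Game and the Players' Types

There are $n$ players. Player $i$ has a finite set of actions $A_i$ and a countable set of outcomes $C_i$. Let $A=\times_iA_i$ and $C=\times_iC_i$. In each period the players choose $a\in A$, nature draws $c\in C$, and player $i$ observes $(a_i,c_i)$. His history after $t$ periods is $h_i^t$, and $Z$ denotes the set of infinite play paths.

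A *model* is a standard Borel space $\Omega$ of states. Each state specifies a rule of nature and a type for every player.

The rule gives the distribution of $c$ as a function of $a$ and of the past play. Rules that ignore the past are called *stationary*; these are the repeated stochastic-outcome games of Kalai and Lehrer. We allow other rules because conjectures need not be stationary.

A type of player $i$ specifies a bounded utility $u_i(a,c)$, a discount factor $\lambda_i\in(0,1)$, a behavior strategy $f_i$, and a belief $\beta_i$ on $\Omega$. The belief gives probability one to the states at which $i$ has this type. All these objects are Borel functions of the state.

A state $\omega$ induces a distribution $P^\omega$ on $Z$. Player $i$'s subjective distribution on $\Omega\times Z$ is
$$Q_i^\omega(d\omega',dz)=\beta_i^\omega(d\omega')\,P^{\omega'}(dz).$$
He *optimizes* if $f_i$ maximizes the $\beta_i$-average of his expected discounted utility, with the rule and the opponents' strategies at each state held fixed. In that case his continuation strategy is optimal after every history of positive subjective probability. Otherwise, changing it there would raise his initial expected utility.

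**Remark 4.1.1 (Environment Response Functions).** Kalai and Lehrer start with a true game, a strategy vector $f$, and subjective environment response functions $\tilde e_i$, which give the distribution of $c_i$ after each own history and action. Their utilities depend only on $(a_i,c_i)$. This is a model with states $\omega_0,\dots,\omega_n$ and one type per player. State $\omega_0$ carries the true game. Player $i$ is certain of $\omega_i$, at which nature generates his outcomes by $\tilde e_i$.

### 4.2 Compatibility and Equilibrium of Order k

Throughout, $r:\{0,1,\dots\}\to[0,\infty)$ is nondecreasing.

**Definition 4.2.1.** Let $R_0(r)=\Omega$. For $k\ge1$, a state $\omega$ belongs to $R_k(r)$ if every player $i$ satisfies the following three conditions.

1. *Subjective Optimization:* he optimizes.
2. *$r$-Compatibility:* $P^\omega(h_i^t)\le e^{r(t)}Q_i^\omega(h_i^t)$ for all $t$ and all $h_i^t$.
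3. *Certainty of the Lower Order:* $\beta_i^\omega(R_{k-1}(r))=1$.

Let $R_\infty(r)=\bigcap_kR_k(r)$. Define $R_k(\mathrm{ac})$ and $R_\infty(\mathrm{ac})$ in the same way, replacing condition 2 by absolute continuity of $P^\omega$ with respect to $Q_i^\omega$ on $i$'s own infinite paths.

**Definition 4.2.2.** Fix $\varepsilon\in(0,1)$ and a horizon $\ell\in\{1,2,\dots,\infty\}$. Let $E_0^t=\Omega\times Z$. For $k\ge1$, the pair $(\omega,z)$ belongs to $E_k^t=E_k^t(\varepsilon,\ell)$ if, for every $i$, the history $h_i^t$ in $z$ has positive probability under $P^\omega$ and $Q_i^\omega$, and the following conditions hold.

1. *Continuation Optimality:* his continuation strategy is optimal given $Q_i^\omega(\cdot\mid h_i^t)$.
2. *ε-Confirmation:* the distributions of his next $\ell$ observations under $P^\omega(\cdot\mid h_i^t)$ and $Q_i^\omega(\cdot\mid h_i^t)$ are within $\varepsilon$ in total variation.
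3. *Belief in the Lower Order:* $Q_i^\omega(E_{k-1}^t\mid h_i^t)\ge1-\varepsilon$.

We then say that the players are in *subjective ε-equilibrium of order $k$* at date $t$. Let $N_k(T)$ be the number of dates $t<T$ at which they are not.

These sets are Borel. In particular, optimality need only be checked against the countably many pure strategies that depart from a fixed action at finitely many histories. By induction, $R_k$ and $E_k^t$ decrease in $k$, and $E_k^t$ shrinks when $\varepsilon$ falls or $\ell$ rises.

In the model of Remark 4.1.1, the hypothesis of Kalai and Lehrer's theorem is $\omega_0\in R_1(\mathrm{ac})$. Its conclusion is that $E_1^t(\varepsilon,\infty)$ has probability greater than $1-\varepsilon$ for all large $t$.

### 4.3 Convergence to Equilibrium of Order k

**Theorem 4.3.1.** *Fix a finite $k\ge1$ and $\varepsilon\in(0,1)$. All probabilities below are the true ones, $P^\omega$.*

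*(a) Let $\omega\in R_k(r)$, let $\ell$ be finite, and let $p\ge\max\{1,r(T+\ell)\}$. Put*
$$K=\frac{2\ell}{\varepsilon}\Big(\frac{enp}{\varepsilon}\Big)^k .$$
*Then $\mathbb E\,N_k(T)\le K$ and $P^\omega\big(N_k(T)>eK\big)\le e^{-p}$.*

*(b) Let $r(T)=o(T^{1/k})$ and let $\ell$ be finite. Suppose that at $\omega$ every player optimizes, is certain of $R_{k-1}(r)$, and satisfies*
$$\limsup_{T\to\infty}\;T^{-1/k}\ln\frac{P^\omega(h_i^T)}{Q_i^\omega(h_i^T)}\le0\quad\text{almost surely.}\tag{1}$$
*Then $N_k(T)/T\to0$ almost surely. In particular, this holds at every $\omega\in R_k(r)$.*

*(c) If $\omega\in R_k(\mathrm{ac})$, then almost surely $(\omega,z)\in E_k^t(\varepsilon,\infty)$ for all large $t$.*

Condition (1) is implied by absolute continuity, under which the likelihood ratio has a finite limit almost surely.

**Proof.** Fix $T$, $\ell$ and $p$ as in (a). At each state, let $H_i$ be the event of Section 3 for player $i$, and let $H=\bigcap_iH_i$. Put
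$$x=enp/\varepsilon,\qquad M_0=0,\qquad M_k=2n\ell p/\varepsilon^2+xM_{k-1}.$$
We claim that, at every state at which all players optimize and are certain of $R_{k-1}(r)$,
$$\|N_k(T)1_H\|_{p,P^\omega}\le M_k.\tag{2}$$
Note that $H$ has probability one at states where all players are $r$-compatible.

The proof is by induction on $k$. On $H$, all histories up to date $T$ have positive true and subjective probability, so continuation optimality holds. Hence on $H$,
$$N_k(T)\le\sum_iD_i+\sum_iV_i,$$
where $D_i$ counts player $i$'s errors and $V_i$ counts his doubts about the events $F_t=(\Omega\times Z)\setminus E_{k-1}^t$.

These events satisfy $\sum_{t<T}1_{F_t}=N_{k-1}(T)$, which is zero if $k=1$. If $k\ge2$, then $\beta_i^\omega$-almost every state lies in $R_{k-1}(r)$, and the induction hypothesis gives
$$\|N_{k-1}(T)\|_{p,Q_i^\omega}^p=\int\|N_{k-1}(T)\|^p_{p,P^{\omega'}}\,\beta_i^\omega(d\omega')\le M_{k-1}^p .$$
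Lemmas 3.1 and 3.2 and the triangle inequality now give (2).

Since $x\ge e$ and $M_1=2\ell x/(e\varepsilon)$,
$$M_k=M_1(1+x+\dots+x^{k-1})\le2M_1x^{k-1}\le K.$$
Part (a) follows, because the mean is at most the $L^p$ norm and Markov's inequality applies to $N_k(T)^p$.

For (b), fix $\eta>0$ and take $p=\eta T^{1/k}$, which is admissible for all large $T$. By (2),
$$P^\omega\Big(N_k(T)1_H>\frac{2e\ell}{\varepsilon}\Big(\frac{en\eta}{\varepsilon}\Big)^kT\Big)\le\exp(-\eta T^{1/k}).$$
The right side is summable in $T$.

An infinite likelihood ratio remains infinite at all later dates. So (1) implies that, almost surely, all the ratios are finite and the event $H$ corresponding to $T$ occurs for all large $T$. By the Borel–Cantelli lemma,
$$\limsup_T N_k(T)/T\le(2e\ell/\varepsilon)(en\eta/\varepsilon)^k\quad\text{almost surely.}$$
Let $\eta$ decrease to zero along a sequence.

For (c) we use the theorem of Blackwell and Dubins (1962). It states that if $P\ll Q$ on sequences from a countable set, then the total variation distance between their conditional distributions of the entire future tends to zero $P$-almost surely. This gives ε-confirmation for all large $t$. Absolute continuity also makes the realized histories subjectively positive, so continuation optimality holds. This settles $k=1$.

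For $k\ge2$, let $F^s$ be the event that $E_{k-1}^t$ fails for some $t\ge s$. By induction, $Q_i^\omega(F^s)\to0$. If belief in the lower order fails for $i$ at a date $t\ge s$, then the martingale $Q_i^\omega(F^s\mid h_i^t)$ exceeds $\varepsilon$. By the maximal inequality, the subjective probability that this ever happens is at most $Q_i^\omega(F^s)/\varepsilon$. Thus the set of $i$'s own paths on which the condition fails infinitely often is $Q_i^\omega$-null, and therefore $P^\omega$-null. //

**Example 4.3.1 (Multi-Person Bandits with Continuous Priors).** Let $C$ be finite. A state is a stationary rule $\Pi\in\Delta(C)^A$ together with a type vector $\theta$ from a finite set. Suppose that every type optimizes. Suppose also that, for each $\theta$ consistent with a type, that type's belief on $\Delta(C)^A\times\{\theta\}$ is at least $\gamma>0$ times normalized Lebesgue measure. Priors may differ across players.

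Absolute continuity generally fails here, since the true limiting frequencies can have subjective probability zero. However, a standard argument from universal coding applies (see Clarke and Barron, 1990). Let $d=|A|(|C|-1)$. As $\Xi$ ranges over $\Delta(C)^A$, the rules $(T\Pi+\Xi)/(T+1)$ fill a set of measure $(T+1)^{-d}$. With $\theta$ fixed, each of them gives every $T$-period history at least $(T/(T+1))^T\ge1/e$ times its probability under $\Pi$.

Hence every state lies in $R_\infty(r)$ for
$$r(T)=1+\ln(1/\gamma)+d\ln(T+1).$$
For each $k$, $\varepsilon$ and finite $\ell$, the expected number of exceptional dates is $O(\ln^kT)$.

## 5. Convergence of Behavior to Rationalizable Conjectural Equilibrium

We now translate the bound into a statement about play, in the setting of Rubinstein and Wolinsky.

Consider a game with compact metric strategy sets $S_i$ and continuous payoffs. For $s\in S=\times_iS_i$, let $x_i(s)$ consist of $s_i$ and the signal that $i$ receives. We assume that $x_i$ is a continuous map into a compact metric space.

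**Definition 5.1.** For a closed set $B\subseteq S$, let $\Phi(B)$ be the set of profiles $s$ with the following property. Every player $i$ has a probability measure $\mu_i$, concentrated on $\{s'\in B:x_i(s')=x_i(s)\}$, such that $s_i$ is a best reply to its marginal on $S_{-i}$. Put $B_0=S$, $B_k=\Phi(B_{k-1})$ and $B_\infty=\bigcap_kB_k$.

Distances to the empty set are taken to be infinite.

**Lemma 5.1.** *Let $B$ be closed. Then $\Phi(B)$ is closed, and for every $\eta>0$ there is a $\delta\in(0,1)$ with the following property. Suppose that each $s_i$ is a $\delta$-best reply to a measure $\mu_i$ that gives probability at least $1-\delta$ to*
$$\{s':\operatorname{dist}(s',B)\le\delta,\ \operatorname{dist}(x_i(s'),x_i(s))\le\delta\}.$$
*Then $\operatorname{dist}(s,\Phi(B))<\eta$.*

**Proof.** The case $B=\emptyset$ is vacuous. Otherwise, take profiles $s^m$ and measures $\mu_i^m$ that satisfy the supposition with $\delta_m\to0$, allowing $\delta_m=0$. Pass to a subsequence along which $s^m\to s$ and $\mu_i^m\to\mu_i$ weakly.

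By uniform continuity of payoffs, $s_i$ is a best reply to $\mu_i$. The continuous function
$$s'\mapsto\operatorname{dist}(s',B)+\operatorname{dist}(x_i(s'),x_i(s))$$
has $\mu_i^m$-integral tending to zero, so it vanishes $\mu_i$-almost surely. Thus $s\in\Phi(B)$. This proves closedness, and it proves the second assertion by contradiction. //

Since $\Phi$ is monotone, the sets $B_k$ decrease. The lemma and compactness show that $B_\infty$ is the largest closed set $B$ with $B\subseteq\Phi(B)$. Thus $B_1$ is the set of conjectural equilibria, and $B_\infty$ is the set of rationalizable conjectural equilibria, with correlated conjectures allowed.

Let $G$ be a finite stage game with payoffs $u_i(a)$ and feedback functions $g_i:A\to C_i$, where each $C_i$ is finite. A model is *based on $G$* if, at all its states, the payoffs are these, the discount factors are the same, $c_i=g_i(a)$, and the strategies are pure. Each state then has a single play path.

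We apply Definition 5.1 to two games. The first is $G$, with discrete metrics and signals $g_i(a)$. The second is the repeated game $G^\infty$ in pure strategies, where a player's signal is his own infinite path, and strategies and paths carry fixed metrics for the product topologies.

**Theorem 5.1.** *Let $\omega\in R_k(r)$, with $k$ finite, in a model based on $G$.*

*(a) For every $\eta>0$, the number of dates $t<T$ at which the profile of continuation strategies is at distance at least $\eta$ from $B_k(G^\infty)$ is at most $K'(1+r(T+\ell))^k$. Here $K'$ and $\ell$ depend only on $G$, the discount factors, $k$ and $\eta$.*

*(b) There are $\bar\lambda>0$ and $K'$, depending only on $G$ and $k$, such that if all $\lambda_i\le\bar\lambda$, then $a^t\notin B_k(G)$ in at most $K'(1+r(T+1))^k$ of the first $T$ periods.*

**Proof.** For (a), by Theorem 4.3.1(a), it suffices to find $\varepsilon$ and a finite $\ell$ such that $E_k^t(\varepsilon,\ell)$ puts the continuation profile at distance less than $\eta$ from $B_k$. We use induction on $k$, the case $k=0$ being trivial.

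Take $\delta$ from Lemma 5.1 for $B_{k-1}$ and $\eta$. Take $(\varepsilon',\ell')$ from the induction hypothesis for the distance $\delta$. Let $\varepsilon=\min\{\varepsilon',\delta/2\}$. Choose $\ell\ge\ell'$ so large that equal own strategies, together with own paths that agree for $\ell$ periods, give values of $x_i$ within $\delta$.

On $E_k^t(\varepsilon,\ell)$, let $\mu_i$ be player $i$'s posterior distribution of the continuation profile. His own continuation is known to him and is a best reply to $\mu_i$. By ε-confirmation, $\mu_i$ gives probability at least $1-\varepsilon$ to his true next $\ell$ observations. By belief in the lower order, it gives probability at least $1-\varepsilon$ to profiles within $\delta$ of $B_{k-1}$. Lemma 5.1 completes the induction.

For (b), repeat the argument with the next action profile in place of the continuation profile, and with $\ell=1$ and $\eta=1$. In the discrete metric, distance less than one means membership. Continuation optimality makes the next action a $\delta$-best reply as soon as
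$$\frac{\lambda_i}{1-\lambda_i}\,(\max u_i-\min u_i)\le\delta .$$
The induction uses finitely many values of $\delta$, and these determine $\bar\lambda$. //

Since $G$ is finite, $B_\kappa(G)=B_\infty(G)$ for some finite $\kappa$. Under the hypotheses of (b) with $k=\kappa$, the actions form an *exact* rationalizable conjectural equilibrium in all but $O((1+r(T+1))^\kappa)$ of the first $T$ periods.

## 6. Sharpness of the Bounds

In both constructions below, a player is *informed* at a state if his type occurs only at that state and is certain of it. An informed player is $r$-compatible for every $r$. If all players optimize and are $r$-compatible at every state of a model, then every state lies in $R_\infty(r)$. The chains of doubt that we build are in the spirit of Rubinstein's (1989) electronic mail game.

### 6.1 The Number of Exceptional Dates

**Theorem 6.1.** *Let $n\ge2$, let $k,\ell\ge1$ be finite, let $0<\varepsilon\le1/8$, and let $r\ge4$ be constant. There is a finite $n$-player model, all of whose states lie in $R_\infty(r)$, such that at some state with a stationary rule, and for some $T$,*
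$$\mathbb E\,N_k(T)\ge\frac{\ell}{4\varepsilon}\Big(\frac{nr}{32\varepsilon}\Big)^k .$$

**Proof.** Each player has one action, so optimization is automatic. Outcomes lie in $\{0,1,*\}$. At every state the players' outcome sequences are independent of one another. The *baseline* law for a player consists of independent fair tosses from $\{0,1\}$. Unless stated otherwise, players are informed and have the baseline law.

Put
$$q=\Big\lceil\frac r{64\varepsilon^2}\Big\rceil,\qquad b=\Big\lfloor\frac r{\ln2}\Big\rfloor\ge r,\qquad w=\Big\lfloor\frac1{8\varepsilon}\Big\rfloor\ge\frac1{16\varepsilon},$$
and let $L_1=\ell q$ and $L_{m+1}=bw(n-1)L_m$.

For each player $i$ and each interval $I$ of $L_m$ dates we construct a type $\tau(i,m,I)$ with two properties.

* It is $r$-compatible at the states in its belief, and whenever $i$ has the baseline law.
* If $i$ has this type and the baseline law, then for each $t\in I$ there is an event, determined by his own outcomes and of probability at least $1/2$, on which $E_m^t$ fails.

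*Level one.* Let $I$ begin at date $s$. The type is certain of a state at which his law differs from the baseline only in periods $s+\ell,s+2\ell,\dots,s+q\ell$. Let $\Lambda$ be the running likelihood ratio of the baseline law to this law. In each of these periods the outcome $1$ has probability $1/2+2\varepsilon$ if currently $\Lambda\le e^r/2$, and the toss is fair otherwise.

A biased toss multiplies $\Lambda$ by $1/(1\pm4\varepsilon)\le2$. So $\Lambda\le e^r$ always, which gives compatibility.

Under the baseline law, the product of $q$ such factors, taken without stopping, is the last term of a submartingale and has mean $(1-16\varepsilon^2)^{-q}\le e^{32\varepsilon^2q}$. By the maximal inequality, the probability that $\Lambda$ ever exceeds $e^r/2$ is at most
$$2\exp(-r+32\varepsilon^2q)\le2\exp\big((1-r)/2\big)<1/2 .$$
If this does not happen, then at each $t\in I$ the next $\ell$ periods contain a toss whose probability he misjudges by $2\varepsilon$. So $E_1^t$ fails.

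*Level $m+1$.* Divide $I$ into $b$ consecutive stages. Divide each stage into $w$ cells, and each cell into $n-1$ intervals of length $L_m$, one for each opponent.

To each cell attach a state at which every opponent $j$ has the type $\tau(j,m,\cdot)$ for his interval in that cell. At this state, player $i$'s law is the baseline, except that he receives $*$ in period $t'+1$, where $t'$ is the last date of the cell's stage. The type $\tau(i,m+1,I)$ gives probability $2^{-s}/w$ to each cell of stage $s$. It gives the remaining $2^{-b}$ to a state at which $i$ has the baseline law and his opponents are informed.

All cells of a stage give $i$ the same outcome law. Each law that he can face therefore has total weight at least $2^{-b}\ge e^{-r}$, which gives compatibility.

Under the baseline law he never sees $*$. At $t\in I$, his posterior on the cell containing $t$ is then $1/(2w)\ge4\varepsilon$. At that cell's state, $E_m^t$ fails on an event of probability at least $1/2$ that is independent of his observations. So he gives probability at least $2\varepsilon$ to the failure of $E_m^t$, and $E_{m+1}^t$ fails.

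Finally, divide the first $T=nL_k$ dates into $n$ intervals of length $L_k$. At the true state, give each player the baseline law and the level-$k$ type for his own interval. Only finitely many states are needed, and
$$\mathbb E\,N_k(T)\ge\frac{nL_k}2\ge\frac n2\cdot\frac{\ell r}{64\varepsilon^2}\Big(\frac{nr}{32\varepsilon}\Big)^{k-1},$$
which is the stated bound. //

### 6.2 The Threshold, and Its Effect on Actions

The previous construction concerned beliefs alone. In the next one the game is commonly known, and the failure appears in the actions.

**Theorem 6.2.** *For each $k\ge1$ there is a stage game $G_k$ with $k+1$ players in which $B_k$, $B_\infty$ and the set of pure Nash equilibria coincide. For any discount factors at most $1/3$, the following hold.*

*(a) For each integer $b\ge1$ there is a finite model based on $G_k$, with all states in $R_\infty(r)$ for $r\equiv b\ln4$, and a state at which $a^t\notin B_k$ for $t=1,\dots,b^k$.*

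*(b) If $r(T)/T^{1/k}$ does not tend to zero, there is a countable model based on $G_k$, with all states in $R_\infty(r)$, and a state at which $a^t\notin B_k$ in a set of periods of positive upper density.*

*In both cases, $E_k^{t-1}(\varepsilon,\ell)$ fails for the periods $t$ exhibited, for all $\varepsilon<3/4$ and all $\ell$.*

**Proof.** *Step 1: The game.* A sender chooses $(v_1,\dots,v_k)\in\{0,1\}^k$. His payoff and his outcome are constant.

Player 1 guesses $v_1$. He is *off* if the guess is wrong, and he is paid $0$ if off and $1$ otherwise. Player $m\ge2$ acts or rests, and is *off* if he rests. Resting pays $0$. Acting pays $-1$ if player $m-1$ is off and $1$ otherwise. The outcome of player $m\ge1$ consists of $v_m$ and his own payoff.

Player 1 is not off in $B_1$, since his conjecture agrees with the observed $v_1$. If player $m-1$ is not off in $B_{m-1}$, then player $m$ must act in $B_m$. So nobody is off in $B_k$. The profiles in which nobody is off are exactly the pure Nash equilibria, and these lie in $B_\infty$ by taking correct conjectures.

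*Step 2: The model.* A *$b$-block of level $m$* is a run of $b^m$ consecutive periods, labelled by $b$ and $m$. For $m\ge1$, its *parts* are the $b$ consecutive $b$-blocks of level $m-1$ into which it divides.

A *schedule of level $m$* is a finite or infinite list $I=(I_1,I_2,\dots)$ of disjoint blocks of level $m-1$, in time order. We call these its parts, and we also write $I$ for their union. A block of positive level is a schedule.

Fix a schedule $I^*$ of level $k$. Let $\mathcal I$ consist of $I^*$, its parts, their parts, and so on down to level one. For each $I\in\mathcal I$, of level $m$, we introduce a type $\tau_I$ of player $m$ and the following states, at all of which he has this type.

* At $(I,0)$, the sender always chooses zeros.
* At $(I,j)$, for each part $I_j$, the sender sets $v_m=1$ in the last period of $I_j$ and otherwise chooses zeros. If $m\ge2$, player $m-1$ has the type $\tau_{I_j}$.

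The type $\tau_I$ gives probability $3\cdot4^{-j}$ to $(I,j)$, and any remaining probability to $(I,0)$. He is *alarmed* in a period of $I$ if he has not seen $v_m=1$ in an earlier period. When alarmed, player 1 guesses $1$ and any other player rests. When not alarmed, player 1 guesses $0$ and any other player acts.

All other players are informed. An informed player $m\ge1$ uses the fixed sequence of actions that best responds, period by period, to the actual play of the sender and of the players below him. This is defined successively in $m$. It is optimal, because his own actions do not affect those players.

The type $\tau_I$ occurs at its own states and at no more than one other, namely the state $(J,j)$ with $J_j=I$. At that state and at $(I,0)$, he always sees $v_m=0$ and nobody below him is off. He is then off exactly in the periods of $I$. In particular, at $(I,j)$ with $m\ge2$, player $m-1$ is off exactly in $I_j$.

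It follows that, until he sees $v_m=1$, the type $\tau_I$ has the same observations at all states where he occurs. His payoff is $0$ inside $I$ and $1$ outside it.

*Step 3: Optimization.* When $\tau_I$ is alarmed during $I_j$, his posterior on $(I,j)$ is $3\cdot4^{-j}/4^{-(j-1)}=3/4$. At that state player $m-1$ is off or, if $m=1$, the current bit is $1$. When he is not alarmed, he is certain that player $m-1$ is not off or, if $m=1$, that the current bit is $0$.

In either case, his prescribed action has a current expected advantage of at least $1/2$. His strategy never earns a negative payoff at the states he considers possible, and no strategy earns more than $1$ in a period. So at the first history where a pure strategy departs from his, it loses at least $1/2$ and can later gain at most $\lambda_m/(1-\lambda_m)\le1/2$. No pure strategy does better, and by Kuhn's (1953) theorem no behavior strategy does.

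*Step 4: Compatibility.* Let $J_I(T)$ be the number of parts of $I$ that begin by period $T$. At any state where $\tau_I$ occurs, his $T$-period history has subjective probability at least
$$4^{-J_I(T)}.\tag{3}$$
Indeed, if he has not seen $v_m=1$, his history is generated by $(I,0)$ and by all $(I,j)$ with $j>J_I(T)$, and these have total weight (3). If he has seen it, his history is generated by some $(I,j)$ with $j\le J_I(T)$, whose weight is at least (3).

*Step 5: Failure of order $m$.* We show by induction that, at any state, $E_m^{t-1}$ fails whenever player $m$ is off in period $t$.

If player 1 is off, he is alarmed and $v_1=0$. He gave probability $3/4$ to $v_1=1$, so ε-confirmation fails. If player $m\ge2$ is off, he is either alarmed or informed, and in both cases he gives probability at least $3/4$ to player $m-1$ being off. His posterior on $E_{m-1}^{t-1}$ is then at most $1/4<1-\varepsilon$.

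At $(I^*,0)$, player $k$ is off throughout $I^*$. So both $a^t\in B_k$ and $E_k^{t-1}$ fail for every $t\in I^*$.

*Step 6: Choice of the schedule.* For (a), let $I^*$ be the $b$-block of level $k$ that begins in period 1. Every member of $\mathcal I$ has $b$ parts, so (3) gives compatibility.

For (b), choose $\gamma\in(0,1]$ and dates $T_1<T_2<\cdots$ such that the integers $b_j=\lfloor\gamma T_j^{1/k}\rfloor$ satisfy
$$b_1\ge1,\qquad r(T_j)\ge2b_j\ln4,\qquad b_{j+1}\ge2b_j,\qquad T_{j+1}\ge2T_j .$$
This is possible because $\limsup r(T)/T^{1/k}>0$. For each $j$, place a $b_j$-block of level $k$ beginning in period $T_j+1$. It ends by period $2T_j$, so these blocks are disjoint. Let $I^*$ list all their parts.

If $T\le T_1$, then $J_I(T)=0$ for every $I\in\mathcal I$. If $T_j<T\le T_{j+1}$, then $J_I(T)\le b_1+\dots+b_j\le2b_j$, so (3) is at least $e^{-r(T_j)}\ge e^{-r(T)}$. Thus all types are $r$-compatible. Among the first $2T_j$ periods, the fraction in $I^*$ is at least $b_j^k/(2T_j)$, which tends to $\gamma^k/2>0$. //

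Combining Theorems 4.3.1(b) and 6.2(b) gives the threshold.

**Corollary 6.1.** *For a nondecreasing $r$ and a finite $k\ge1$, the following are equivalent.*

1. *$r(T)=o(T^{1/k})$.*
2. *In every model, with any number of players, at every state in $R_k(r)$, and for every $\varepsilon\in(0,1)$ and finite $\ell$, we have $N_k(T)/T\to0$ almost surely.*

*The equivalence remains true with $R_\infty(r)$ in place of $R_k(r)$. Hence common certainty of optimization and $r$-compatibility guarantees convergence in density at every finite order if and only if $r(T)=o(T^\gamma)$ for every $\gamma>0$.*

**Remark 6.1 (Why the Conjectured Bound Is Uniform).** Theorem 4.3.1(b) needs only the pathwise condition (1) at the true state, but it uses a single function $r$ at the conjectured states. Absolute continuity at each conjectured state would not be enough.

To see this, take $k=2$ above, and let $I^*$ be an infinite list of consecutive level-one blocks that cover all periods. Every state other than $(I^*,0)$ lies in $R_\infty(\mathrm{ac})$, and player 2 is certain of these states. At $(I^*,0)$, by (3), his log likelihood ratio grows as slowly as we wish if the blocks lengthen fast enough. Yet he rests forever.
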